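# Policy Convergence of $\phi$-Update under Noisy Evaluation: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Wei proved that $\phi$-update, which reweights a policy by an increasing function $\phi$ of its advantages, converges in the policy domain under exact evaluation. We determine for which $\phi$ this guarantee survives independent, unbiased, non-degenerate evaluation noise. At any constant step-size, the policy converges almost surely on all finite MDPs if and only if $\phi(x)^y\phi(-y)^x<\phi(0)^{x+y}$ for all $x,y>0$. The sigmoid and Hadamard scaling functions satisfy this inequality, and their limits are deterministic. Softmax natural policy gradient is the equality case. Its values converge to the optimum for every constant step-size, but its policy approaches every deterministic optimal policy infinitely often. For strictly log-convex $\phi$, the policy also fails to converge whenever optimal actions are tied. Under further conditions, its occupation measure tends to an explicit Dirichlet law as the step-size vanishes.

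## 1 Introduction

A discounted Markov decision process (MDP) consists of states $\mathcal S$, actions $\mathcal A$, a transition kernel $P$, rewards $r$ and a discount factor $\gamma\in[0,1)$. Policy optimization seeks a policy $\pi$ maximizing

$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\ \pi\Big].$$

Li, Liu and Wei (2025) introduced the family of methods

$$(\phi\text{-update})\qquad \pi^+(a|s)\propto\pi(a|s)\,\phi\big(\eta A^\pi(s,a)\big),$$

where $A^\pi$ is the advantage function and $\eta$ is the step-size. Taking $\phi=\exp$ gives softmax natural policy gradient (NPG). They showed that if $\phi$ is continuous, positive and strictly increasing, with bounded logarithmic derivative near zero, then the iterates converge to a single optimal policy, even in the presence of ties. Their analysis uses exact advantages, and they leave inexact evaluation for future work.

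### 1.1 Related works

**Policy convergence.** Li and Wei (2026) prove policy convergence for exact policy mirror descent with decomposable mirror maps. Müller and Cayci (2024) identify the limit of the continuous-time NPG flow. Li, Lan and Zhao (2023) obtain policy convergence by adding a vanishing regularizer.

**Stochastic policy optimization.** Sample complexity bounds such as those of Xiao (2022) and Lan (2023) control values, with batch sizes or step-sizes adjusted to the desired accuracy. Mei et al. (2021) show that on-policy sampling can make NPG commit to a suboptimal action. Mei et al. (2024) prove almost sure convergence of the gradient bandit algorithm at any constant step-size, assuming no ties. We know of no earlier characterization of the scaling functions that give policy convergence under persistent noise.

**Selection in random environments.** With one state, noisy $\phi$-update resembles models in population biology. Gillespie (1978, 1980) showed in diffusion models that the curvature of a fitness function governs coexistence, and found Dirichlet stationary laws; see also Hofbauer and Imhof (2009). We borrow the growth rates of rare types, and the Lyapunov functions built from them, from stochastic persistence theory (Benaïm and Schreiber, 2019). In particular, the Dirichlet law of the diffusion used for Theorem 3.3 is not new.

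### 1.2 Motivation and contribution

Under exact evaluation, policy convergence does not distinguish between

$$\phi(t)=\frac1{1+e^{-t}},\qquad \phi(t)=e^t,\qquad \phi(t)=1+e^t.$$

For all three, the policy stops moving because the advantages of tied actions vanish quickly. Estimated advantages do not vanish. We therefore ask which scaling functions still make the policy converge, with the step-size and batch size held fixed. The three functions above turn out to behave in three different ways.

**An exact criterion.** One inequality on $\phi$ is necessary and sufficient for almost sure policy convergence on all instances (Theorem 3.1). It requires neither differentiability nor a small step-size.

**Softmax NPG.** At every constant step-size, noisy NPG converges in value with the same exponent as exact NPG. Its policy converges only when the optimal policy is unique (Theorem 3.2).

**Small step-sizes.** For small steps, the values converge to the optimum whenever $\phi'(0)>0$ (Proposition 3.3). When $\log\phi$ has positive curvature at zero, we identify the long-run distribution of the policy (Theorem 3.3).

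## 2 Notations, settings and stochastic $\phi$-update

### 2.1 Notations and settings

The sets $\mathcal S,\mathcal A$ are finite and $r\in[0,1]$. Let $\Pi$ be the compact set of policies and $\Pi^\circ$ the set of those with full support. A deterministic policy $v$ takes action $v(s)$ at state $s$. Put

$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s'),\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$

Superscripts $k$ and $*$ refer to the iterate $\pi^k$ and to optimal policies. The set of optimal actions at $s$ is $\mathcal A_s^*$. We write $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$ for a distribution $\mu$ with full support.

Statements about the rate of value convergence assume that some action is suboptimal. In that case $\Delta=\min_{s,\,a\notin\mathcal A_s^*}|A^*(s,a)|$.

### 2.2 Stochastic $\phi$-update and assumptions

Throughout, $\phi:(-L,L)\to(0,\infty)$ is continuous and strictly increasing, with $0<L\le\infty$, and

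$$g(t)=\log\big(\phi(t)/\phi(0)\big).$$

**Assumptions.** A *critic* is a family of laws $(\nu_\pi)_{\pi\in\Pi}$ for an estimate $\widehat Q\in\mathbb R^{\mathcal S\times\mathcal A}$, satisfying the following conditions.

(N1) Under $\nu_\pi$, the coordinates of $\widehat Q$ are independent and have means $Q^\pi(s,a)$.

(N2) The map $\pi\mapsto\nu_\pi$ is weakly continuous, and all the laws are supported in one compact set $\mathcal Q$.

(N3) For all $\pi$, $s$ and $a\ne b$, the difference $\widehat Q(s,a)-\widehat Q(s,b)$ has positive variance.

For example, run an independent rollout from each $(s,a)$, stop it at time $t$ with probability $(1-\gamma)\gamma^t$, and report the last observed reward divided by $1-\gamma$. This satisfies (N1) and (N2). It also satisfies (N3) if, for instance, observed rewards carry independent, bounded, centered noise of positive variance. Averages over a fixed batch qualify as well.

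Let $M$ be the maximum of $|q(s,a)-q(s,b)|$ over $q\in\mathcal Q$ and all $s,a,b$.

**Definition 2.1** (Stochastic $\phi$-update). *Fix $\eta>0$ with $\eta M<L$, and fix $\pi^0\in\Pi^\circ$. Given the past, draw $\widehat Q^k\sim\nu_{\pi^k}$ and set*

$$\pi^{k+1}(a|s)\propto\pi^k(a|s)\,\phi\big(\eta\widehat A^k(s,a)\big),\qquad \widehat A^k(s,a)=\widehat Q^k(s,a)-\sum_b\pi^k(b|s)\widehat Q^k(s,b).$$

The requirement $\eta M<L$ only ensures that the update is defined. We write $\pi^{k+1}=T(\pi^k,\widehat Q^k)$. The map $T$ is continuous on $\Pi\times\mathcal Q$ and preserves supports.

## 3 Convergence analysis of stochastic $\phi$-update

The central condition is

$$\phi(x)^y\,\phi(-y)^x<\phi(0)^{x+y}\qquad\text{for all }x,y\in(0,L).\tag{C}$$

It says that every chord of $g$ joining a negative argument to a positive one passes below the origin. We write (C⁺) for the same condition with the inequality reversed. Strict log-concavity implies (C), and strict log-convexity implies (C⁺).

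### 3.1 Policy convergence and exact asymptotic rate

**Theorem 3.1** (Policy Convergence). *Fix $\eta>0$.*

*(a) If (C) holds, then for every MDP, every critic with $\eta M<L$ and every $\pi^0\in\Pi^\circ$, the sequence $\pi^k$ converges almost surely to a deterministic policy.*

*(b) If (C) fails, there are a two-armed bandit and a critic with $\eta M<L$ for which $\pi^k$ almost surely does not converge, from any $\pi^0\in\Pi^\circ$.*

Near a deterministic policy, (C) makes noise suppress every rare action that is no better than the current one. The difficulty is global: values are no longer monotone, and the process may spend arbitrarily long near the boundary of $\Pi$. We consider the compact set of policies near which the probability of convergence can be arbitrarily small. If this set is nonempty, a best policy in it can be chosen deterministic, and the local estimate at that policy gives a contradiction. See Appendices B and C.

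For a deterministic policy $v$, define

$$\Lambda_v(s,a)=\mathbb E_{\nu_v}\,g\big(\eta[\widehat Q(s,a)-\widehat Q(s,v(s))]\big).$$

**Proposition 3.1** (Exact Asymptotic Rate). *Assume (C), and let $v$ be the random limit. Almost surely, $k^{-1}\log\pi^k(a|s)\to\Lambda_v(s,a)$ for all $s,a$. When $v$ is optimal, these exponents are negative for $a\neq v(s)$, and*

$$\lim_{k\to\infty}\frac1k\log\big(V^*(\mu)-V^k(\mu)\big)=\max_{s,\,a\notin\mathcal A_s^*}\Lambda_v(s,a).$$

**Remark 3.1.** With the noise removed, the last expression becomes $\log(\phi(-\eta\Delta)/\phi(0))$, the exponent of Li, Liu and Wei (2025, Theorem 3.4).

### 3.2 Softmax NPG and log-convex scaling functions

**Theorem 3.2** (Softmax NPG). *Let $\phi=\exp$. For every MDP, critic and step-size $\eta>0$, the following hold almost surely.*

*(a) $V^k\to V^*$, and $k^{-1}\log(V^*(\mu)-V^k(\mu))\to-\eta\Delta$.*

*(b) Every deterministic optimal policy is a limit point of $(\pi^k)$.*

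**Proposition 3.2.** *Assume (C⁺). If the MDP has more than one optimal policy, then for every critic and admissible step-size, $\pi^k$ almost surely does not converge.*

Both results are proved in Appendix D. They apply to every critic, whereas Theorem 3.1(b) uses a specially constructed one.

### 3.3 Small step-sizes

Assume in this subsection that $c=g'(0)$ exists and is positive. Define

$$\varepsilon(\eta)=2\sup_{|t|\le M}\Big|\frac{g(\eta t)}{c\eta}-t\Big|+\frac{c\eta M^2}{8}.$$

This tends to zero with $\eta$. It is $O(\eta M^2)$ if $g''(0)$ exists.

**Proposition 3.3** (Value Convergence). *Almost surely, for every $s$,*

$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\big(V^*(s)-V^t(s)\big)\le\frac{\varepsilon(\eta)}{1-\gamma}.$$

*If $2\varepsilon(\eta)<(1-\gamma)\Delta$, then $V^k\to V^*$ almost surely.*

Under (C), the limit policy is therefore always $\varepsilon(\eta)/(1-\gamma)$-optimal, and it is exactly optimal for small $\eta$.

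**Theorem 3.3** (Dirichlet Law). *Suppose $g''(0)$ exists and $\kappa=g''(0)/c^2>0$. Fix a critic and a state $s$ with $|\mathcal A_s^*|\ge2$. Suppose that, for each $a\in\mathcal A_s^*$, the variance $\sigma_a^2$ of $\widehat Q(s,a)$ is positive and is the same under all optimal policies. Put*

$$p_a^\star=\max\Big\{\frac12-\frac\theta{\sigma_a^2},\,0\Big\}\quad(a\in\mathcal A_s^*),\qquad\text{with }\theta\text{ chosen so that }\sum_ap_a^\star=1.$$

*For every continuous $f$ and every $\delta>0$, all sufficiently small $\eta$ satisfy*

$$\limsup_{k\to\infty}\Big|\frac1k\sum_{t<k}f\big(\pi^t(\cdot|s)\big)-\int f\,d\,\mathrm{Dir}(2\kappa p^\star)\Big|\le\delta\qquad\text{almost surely}.$$

*Here the Dirichlet law is placed on the face spanned by the support of $p^\star$.*

The proofs are in Appendix E.

**Remark 3.2.** For two tied actions the law is $\mathrm{Beta}(\kappa,\kappa)$, whatever their variances. With more actions, an accurately estimated optimal action can receive no weight. For variances $(1,1,1,\sigma^2)$, this happens to the fourth action exactly when $\sigma^2\le1/3$.

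## 4 Examples and discussion

### 4.1 Examples

| Scaling function | Property | Policy when optimal actions are tied |
|---|---|---|
| $(1+e^{-t})^{-1}$ | strictly log-concave | converges |
| $(1+nt)^n$, including Hadamard ($n=2$) | strictly log-concave | converges |
| $1+\tan t$, with $L=\pi/4$ | satisfies (C), not log-concave | converges |
| $e^t$ | equality in (C) | approaches every deterministic optimal policy |
| $1+e^t$ | satisfies (C⁺), with $\kappa=1$ | does not converge |

For $1+\tan t$, the derivative $g'(t)=(1+\tan^2t)/(1+\tan t)$ is below $1$ for $t>0$ and above $1$ for $t<0$. Hence $g(t)<t$ for $t\ne0$, which gives (C). For $1+e^t$ and two tied actions, the law in Theorem 3.3 is uniform on $[0,1]$.

### 4.2 Convergence and optimality

Under (C), a fixed step-size cannot give an optimal limit on all instances. Choose $t\in(0,L)$. Since $g(t)+g(-t)<0$, there is a small $\delta\in(0,t)$ with $g(\delta+t)+g(\delta-t)<0$. Take a two-armed bandit with gap $\delta/\eta$, and add noise $\pm t/\eta$ to the better arm.

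A run of negative errors makes the probability of the better arm arbitrarily small. Its log-odds then have negative drift, and the supermartingale (3) in Appendix B shows that the policy converges to the worse arm with positive probability. Together with Theorem 3.1(b), this shows that no fixed pair $(\phi,\eta)$ converges almost surely to an optimal policy on all noisy instances.

## 5 Conclusion and future work

Under noisy evaluation, policy convergence of $\phi$-update is decided by condition (C), and softmax NPG lies on its boundary. The results are asymptotic, so the time needed to settle near a deterministic policy remains to be bounded. Degenerate noise and on-policy importance sampling are also outside the present analysis.

# Appendix

## A Useful lemmas

Let $P_\pi$ be the state transition matrix of $\pi$. The performance difference lemma (Kakade and Langford, 2002) states that

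$$V^{\pi'}-V^\pi=\sum_{t\ge0}(\gamma P_{\pi'})^t\,\iota,\qquad \iota(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$

Taking $\pi$ optimal shows that $V^*(\mu)-V^k(\mu)$ lies within positive constant factors of $\max_{s,\,a\notin\mathcal A_s^*}\pi^k(a|s)$.

Let $(\mathcal F_k)$ be the natural filtration. We use optional stopping, the maximal inequality for nonnegative supermartingales, and the following facts (Durrett, 2019, Chapter 4).

- Averages of bounded martingale differences tend to zero almost surely. We call this the strong law.
- A martingale with bounded increments has probability zero of tending to $-\infty$.
- For $E\in\mathcal F_\infty$, we have $\Pr(E|\mathcal F_k)\to\mathbb 1_E$ almost surely. This is Lévy's zero–one law.

The increments of $\log(\pi^k(a|s)/\pi^k(b|s))$ are bounded in absolute value by a constant $B$. Their conditional mean is $d_{s,a,b}(\pi^k)$, where

$$d_{s,a,b}(\pi)=\mathbb E_{\nu_\pi}\big[g(\eta\widehat A(s,a))-g(\eta\widehat A(s,b))\big].$$

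This function is continuous on $\Pi$ by (N2). By the strong law,

$$\frac1k\log\frac{\pi^k(a|s)}{\pi^k(b|s)}-\frac1k\sum_{t<k}d_{s,a,b}(\pi^t)\longrightarrow0\qquad\text{almost surely}.\tag{2}$$

**Lemma A.1.** *Let $X$ take values in a compact subset of $(-L,L)$ and not be almost surely zero. Under (C), $\mathbb EX\le0$ implies $\mathbb Eg(X)<0$. Under (C⁺), $\mathbb EX\ge0$ implies $\mathbb Eg(X)>0$.*

*Proof.* Condition (C) reads $g(x)/x<g(-y)/(-y)$ for all $x,y\in(0,L)$. Thus $c_0=\sup_{x>0}g(x)/x$ is finite and positive, and $g(t)\le c_0t$ for all $t$. Hence $\mathbb Eg(X)\le c_0\mathbb EX\le0$.

Equality would force $\mathbb EX=0$ and $g(X)=c_0X$ almost surely. Then $X$ takes both signs, so $g(x)/x=g(-y)/(-y)$ for some $x,y>0$, contrary to (C). For the second claim, apply the first to the function $-g(-t)$ and the variable $-X$. ∎

**Lemma A.2.** *Almost surely, if $\pi^k$ converges, its limit $v$ is deterministic and $k^{-1}\log\pi^k(a|s)\to\Lambda_v(s,a)$ for all $s,a$.*

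*Proof.* The function $H(\pi)=\mathbb E_{\nu_\pi}\|T(\pi,\widehat Q)-\pi\|$ is continuous. By (N3) and strict monotonicity of $\phi$, it is positive at every non-deterministic policy. By the strong law, the averages of $\|\pi^{k+1}-\pi^k\|-H(\pi^k)$ tend to zero. So any limit $v$ has $H(v)=0$ and is deterministic. The rate follows from (2) with $b=v(s)$, since $d_{s,a,v(s)}(v)=\Lambda_v(s,a)$. ∎

## B From local drift to global convergence

Call a compact set $K\subseteq\Pi$ *absorbing* if $T(\pi,q)\in K$ whenever $\pi\in K$ and $q\in\operatorname{supp}\nu_\pi$. Put $J(\pi)=\sum_sV^\pi(s)$.

**Lemma B.1.** *On a nonempty absorbing set $K$, the maximum of $J$ is attained at a deterministic policy.*

*Proof.* Among the maximizers, choose $\pi$ with the fewest supported state-action pairs.

By independence, $\operatorname{supp}\nu_\pi$ is the product of the marginal supports. Each marginal support contains a point at least as large as its mean and a point at most as large. We can therefore choose $q\in\operatorname{supp}\nu_\pi$ with $q\ge Q^\pi$ where $A^\pi>0$, and $q\le Q^\pi$ where $A^\pi<0$. Let $\pi'=T(\pi,q)\in K$.

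Consider a state $s$ where some supported action has nonzero advantage. Since $\sum_a\pi(a|s)A^\pi(s,a)=0$, both signs occur. Actions with positive advantage have $q(s,a)>V^\pi(s)$, and actions with negative advantage have $q(s,a)<V^\pi(s)$. So some number $\bar w$ strictly separates the $\phi$-weights $w_a$ of these two groups, and

$$\sum_a\pi(a|s)w_aA^\pi(s,a)=\sum_a\pi(a|s)(w_a-\bar w)A^\pi(s,a)>0.$$

At all other states this sum is zero. If such a state existed, (1) would give $J(\pi')>J(\pi)$. Hence $A^\pi=0$ on the support of $\pi$.

Let $K_0$ consist of the policies in $K$ whose support is contained in that of $\pi$. This set is absorbing. By (1), all its members have value $V^\pi$. They are therefore maximizers, and by minimality they have exactly the support of $\pi$.

Suppose two actions $a\ne b$ are supported at some state $s$. The ratio of their probabilities is continuous on $K_0$, so it attains a maximum there. At the maximizing policy, $\widehat Q(s,a)-\widehat Q(s,b)$ has mean zero and positive variance. Thus some $q$ in the support of the critic has $q(s,a)>q(s,b)$. Updating with this $q$ increases the ratio and stays in $K_0$, a contradiction. ∎

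Let $G$ be an event about the sequence $(\pi^k)$ that is unchanged by deleting its first term. We call such an event *shift-invariant*. Define

$$u(\pi)=\Pr(G\mid\pi^0=\pi)\quad(\pi\in\Pi^\circ),$$

$$K_G=\{\pi\in\Pi:\ \text{there are }\pi_n\in\Pi^\circ\text{ with }\pi_n\to\pi\text{ and }u(\pi_n)\to0\}.$$

**Lemma B.2.** *The set $K_G$ is absorbing. Almost surely on the complement of $G$, every limit point of $(\pi^k)$ belongs to $K_G$.*

*Proof.* A diagonal argument shows that $K_G$ is closed. By the Markov property, $u(\pi^k)=\Pr(G|\mathcal F_k)$. This martingale tends to $\mathbb 1_G$, which proves the second claim.

For the first, take $\pi\in K_G$ with an approximating sequence $\pi_n$, and take $q\in\operatorname{supp}\nu_\pi$. For any open ball $O$ around $q$, weak continuity gives $\liminf_n\nu_{\pi_n}(O)\ge\nu_\pi(O)>0$. Since

$$\int u(T(\pi_n,q'))\,\nu_{\pi_n}(dq')=u(\pi_n)\to0,$$

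the infimum of $u(T(\pi_n,q'))$ over $q'\in O\cap\mathcal Q$ tends to zero. Shrinking $O$ along a subsequence gives $q_n\to q$ with $u(T(\pi_n,q_n))\to0$. By continuity of $T$, we have $T(\pi,q)\in K_G$. ∎

**Lemma B.3.** *Let $G$ be shift-invariant. For each deterministic policy $v$, choose a set of pairs $N_v$ with*

$$\{(s,a):A^v(s,a)<0\}\subseteq N_v\subseteq\{(s,a):a\ne v(s),\ A^v(s,a)\le0\}.$$

*Let $C_v$ be the set of policies vanishing on $N_v$ and on all pairs with $A^v>0$. Suppose that, for every $v$:*

*(i) $d_{s,a,v(s)}<0$ on $C_v$ for all $(s,a)\in N_v$;*

*(ii) from every $\pi^0\in\Pi^\circ$, almost surely, $G$ occurs if all limit points lie in $C_v$.*

*Then $G$ has probability one from every $\pi^0\in\Pi^\circ$.*

*Proof.* Suppose not. By Lemma B.2, $K=K_G$ is nonempty and absorbing. Let $v\in K$ be a deterministic maximizer of $J$, as in Lemma B.1. Note that $v\in C_v$. Put

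$$m(\pi)=\sum_{(s,a)\in N_v}\pi(a|s).$$

A policy with $m(\pi)=0$ uses only actions with $A^v\ge0$. By (1), it has $J(\pi)>J(v)$ unless it belongs to $C_v$. Consequently,

$$K\cap\{m=0\}\subseteq C_v.$$

*Step 1: a local supermartingale.* By (i) and compactness, there are a relatively open set $U\supseteq C_v$ and $\beta>0$ such that $d_{s,a,v(s)}\le-\beta$ on $U$ for all $(s,a)\in N_v$. Choose $\alpha\in(0,1)$ so small that $\alpha B\le1$ and $\rho=1-\alpha\beta+\alpha^2B^2$ lies in $(0,1)$. On $\Pi^\circ$, define

$$W(\pi)=\sum_{(s,a)\in N_v}\Big(\frac{\pi(a|s)}{\pi(v(s)|s)}\Big)^\alpha\ \ge\ m(\pi).$$

Let $\tau$ be the first exit time from $U$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that

$$\rho^{-(k\wedge\tau)}\,W(\pi^{k\wedge\tau})\quad\text{is a nonnegative supermartingale}.\tag{3}$$

In particular, $m(\pi^k)\to0$ almost surely on $\{\tau=\infty\}$. On $\{\tau=\infty\}\setminus G$, Lemma B.2 then places all limit points in $K\cap\{m=0\}\subseteq C_v$. By (ii), this event has probability zero. Therefore

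$$u(\pi^0)\ge\Pr(\tau=\infty).$$

*Step 2: the exit probability.* The function $m$ is positive on the compact set $K\setminus U$. So for some $\delta>0$, the compact set $D=\{\pi\notin U:m(\pi)\le\delta\}$ is disjoint from $K$. By the definition of $K$, there is $\zeta>0$ with $u\ge\zeta$ on $D\cap\Pi^\circ$.

At a finite exit time, either $W(\pi^\tau)>\delta$ or $u(\pi^\tau)\ge\zeta$. The maximal inequality, applied to (3) and to the martingale $u(\pi^k)$, gives

$$\Pr(\tau<\infty)\le W(\pi^0)/\delta+u(\pi^0)/\zeta.$$

Combining the two steps, every $\pi^0\in U\cap\Pi^\circ$ satisfies

$$1\le W(\pi^0)/\delta+(1+1/\zeta)\,u(\pi^0).$$

Since $v\in K$, we can let $\pi^0\to v$ with $u(\pi^0)\to0$. Then $W(\pi^0)\to0$ as well, a contradiction. ∎

## C Proofs of results in Section 3.1

### C.1 Proof of Theorem 3.1(a)

Apply Lemma B.3 with $G=\{\pi^k\text{ converges}\}$ and

$$N_v=\{(s,a):a\ne v(s),\ A^v(s,a)\le0\}.$$

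Then $C_v=\{v\}$, so (ii) is immediate. For $(s,a)\in N_v$, the variable $X=\eta[\widehat Q(s,a)-\widehat Q(s,v(s))]$ has mean $\eta A^v(s,a)\le0$ and positive variance under $\nu_v$. Lemma A.1 gives $d_{s,a,v(s)}(v)=\mathbb Eg(X)<0$, which is (i). Thus $\pi^k$ converges almost surely. Its limit is deterministic by Lemma A.2. ∎

### C.2 Proof of Theorem 3.1(b)

For $x,y\in(0,L)$, let $X$ equal $x$ with probability $y/(x+y)$ and $-y$ otherwise. Then $\mathbb EX=0$. Failure of (C) means that $\mathbb Eg(X)\ge0$ for some pair $(x,y)$. Choose a pair with $\mathbb Eg(X)>0$ if one exists, and otherwise a pair with equality.

For sufficiently small $p_0\in(0,1/2)$, we have $\max(x,y)/(1-p_0)<L$ and

$$\mathbb E\Big[g(X)-g\Big(-\frac{pX}{1-p}\Big)\Big]\ge0\qquad(0\le p\le p_0).\tag{4}$$

In the strict case, (4) follows by continuity. In the other case, every centered two-point variable has $\mathbb Eg\le0$, and this applies to $-pX/(1-p)$.

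Take two arms with equal rewards, and let $p$ be the probability of the first. Estimate the second exactly, and estimate the first with error $D/\eta$, where

$$D=\frac X{1-p}\quad(p\le p_0),\qquad D=-\frac Xp\quad(p\ge1-p_0).$$

For intermediate $p$, interpolate linearly between the two endpoint laws by taking mixtures. This defines a critic with $\eta M<L$.

The log-odds of the first arm have bounded increments $g((1-p)D)-g(-pD)$. By (4), their drift is nonnegative when $p\le p_0$. If $p\to0$, their martingale part would thus tend to $-\infty$, which has probability zero. By symmetry, $p\to1$ has probability zero. Lemma A.2 excludes all other limits. ∎

### C.3 Proof of Proposition 3.1

The exponents are given by Lemma A.2. If $v$ is optimal, then $A^v\le0$, so Lemma A.1 gives $\Lambda_v(s,a)<0$ for $a\ne v(s)$. The value exponent follows from the comparison stated after (1). ∎

## D Proofs of results in Section 3.2

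### D.1 Proof of Theorem 3.2(a)

For $\phi=\exp$, we have $d_{s,a,b}(\pi)=\eta\,(Q^\pi(s,a)-Q^\pi(s,b))$. Apply Lemma B.3 with $G=\{V^k\to V^*\}$ and $N_v=\{A^v<0\}$. Policies in $C_v$ use only actions with $A^v=0$, so $Q^\pi=Q^v$ on $C_v$ by (1). This proves (i).

For (ii), suppose all limit points lie in $C_v$. Then $V^k\to V^v$ and $Q^k\to Q^v$. If $v$ is optimal, $G$ occurs. Otherwise $A^v(s,a)>0$ for some $(s,a)$. By (2), $\pi^k(b|s)\to0$ for every $b$ with $A^v(s,b)=0$. But each policy in $C_v$ puts all its mass at $s$ on such actions. So this case has probability zero.

Thus $V^k\to V^*$ almost surely. Applying (2) to the identity $1/\pi^k(a|s)=\sum_b\pi^k(b|s)/\pi^k(a|s)$ gives

$$k^{-1}\log\pi^k(a|s)\to\eta A^*(s,a).$$

The value exponent follows from the comparison after (1). ∎

### D.2 Proof of Theorem 3.2(b)

The next lemma uses a standard barrier argument.

**Lemma D.1.** *Let $Y_k$ be a martingale in $\mathbb R^n$, with increments of norm at most $b$ and conditional covariances at least $\sigma^2I$, where $\sigma>0$. Then $\liminf_k\max_iY_{k,i}=-\infty$ almost surely.*

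*Proof.* Choose $\ell>0$ with $(\ell+2)\sigma^2>b^2$. For a point $z$, let $f(y)=|y-z|^{-\ell}$. When $\varrho=|Y_k-z|\ge2b$, Taylor's formula gives

$$\mathbb E[f(Y_{k+1})-f(Y_k)\mid\mathcal F_k]\ge\tfrac\ell2\big((\ell+2)\sigma^2-b^2\big)\varrho^{-\ell-2}-O(\varrho^{-\ell-3}).$$

The right side is nonnegative for $\varrho\ge\varrho_0$, where $\varrho_0\ge2b$ is a constant independent of $z$.

Fix an integer $j\ge1$ and condition on $\mathcal F_k$. Put $\lambda=1/(2\sqrt n)$. Choose $R\ge|Y_k|$ with $\lambda R\ge\max(j,\varrho_0)$, and let $z=-R(1,\dots,1)/\sqrt n$. Every point within distance $\lambda R$ of $z$ has all coordinates at most $-j$.

If $Y_k$ is outside this ball, stop when the distance to $z$ first leaves $(\lambda R,4R)$. This time is almost surely finite, because $|Y_t|^2-\sigma^2t$ is a submartingale. Since $|Y_k-z|\le2R$, optional stopping gives

$$(2R)^{-\ell}\le\Pr(\text{the ball is reached}\mid\mathcal F_k)\,(\lambda R/2)^{-\ell}+(4R)^{-\ell}.$$

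Hence the event $E_j=\{\max_iY_{t,i}\le-j\text{ for some }t\}$ satisfies

$$\Pr(E_j|\mathcal F_k)\ge(\lambda/2)^\ell(2^{-\ell}-4^{-\ell})\qquad\text{for every }k.$$

Lévy's zero–one law gives $\Pr(E_j)=1$ for every $j$. ∎

Fix a deterministic optimal policy $v$. If it is the only optimal policy, part (a) gives $\pi^k\to v$. Otherwise, for $a\in\mathcal A_s^*\setminus\{v(s)\}$, write

$$\log\frac{\pi^k(a|s)}{\pi^k(v(s)|s)}=\log\frac{\pi^0(a|s)}{\pi^0(v(s)|s)}+\eta\sum_{t<k}\big(Q^t(s,a)-Q^t(s,v(s))\big)+Y_k(s,a).$$

The sum converges almost surely, since its terms are bounded by $\|V^*-V^t\|_\infty$, which is summable by part (a).

The vector $Y_k$ is a martingale with bounded increments. A nonzero linear combination of the coordinates of one increment involves at least two estimates at some state. By (N3), at least one of these has positive variance. By independence, so does the combination. Continuity and compactness make this lower bound uniform over policies and unit vectors.

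Lemma D.1 now gives a subsequence along which all the displayed log-ratios tend to $-\infty$. Suboptimal probabilities vanish by part (a), so $\pi^k\to v$ along this subsequence. There are finitely many choices of $v$, which completes the proof. ∎

### D.3 Proof of Proposition 3.2

By Lemma A.2, any limit $v$ is almost surely deterministic and satisfies $\Lambda_v\le0$. However, some action $a\ne v(s)$ has $A^v(s,a)\ge0$. Indeed, a suboptimal $v$ has an improving action, and an optimal $v$ has a tied one. Lemma A.1 gives $\Lambda_v(s,a)>0$, a contradiction. ∎

## E Proofs of results in Section 3.3

### E.1 Proof of Proposition 3.3

We use the statewise regret argument of Even-Dar, Kakade and Mansour (2009). Under $\pi^t(\cdot|s)$, the estimated advantages have mean zero and range at most $M$. Jensen's inequality and Hoeffding's lemma give

$$0\le\log\sum_a\pi^t(a|s)e^{c\eta\widehat A^t(s,a)}\le(c\eta M)^2/8.$$

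Write $\varepsilon=\varepsilon(\eta)$. Comparing $g(\eta\widehat A^t)$ with $c\eta\widehat A^t$ in both the numerator and the normalizer yields

$$\Big|\frac1{c\eta}\log\frac{\pi^{t+1}(a|s)}{\pi^t(a|s)}-\widehat A^t(s,a)\Big|\le\varepsilon.$$

By the strong law, almost surely,

$$\Big|\frac{\log\pi^k(a|s)}{c\eta k}-\frac1k\sum_{t<k}A^t(s,a)\Big|\le\varepsilon+o(1).\tag{5}$$

Put $e_t=V^*-V^t$ and $\bar e_k=k^{-1}\sum_{t<k}e_t$. For a deterministic optimal policy $v$, we have $A^t(s,v(s))=((I-\gamma P_v)e_t)(s)$. Since $\log\pi^k\le0$, inequality (5) gives $(I-\gamma P_v)\bar e_k\le\varepsilon+o(1)$ in every coordinate. Therefore $\bar e_k\le\varepsilon/(1-\gamma)+o(1)$.

For $a\notin\mathcal A_s^*$, we have $A^t(s,a)\le-\Delta+e_t(s)$. Using (5) again,

$$\limsup_k\frac{\log\pi^k(a|s)}{c\eta k}\le-\Delta+\frac\varepsilon{1-\gamma}+\varepsilon.$$

This is negative when $2\varepsilon<(1-\gamma)\Delta$, so all suboptimal probabilities vanish. ∎

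### E.2 Proof of Theorem 3.3

**Proof sketch.** Limits of occupation measures are invariant for a diffusion on the simplex. They are therefore mixtures of Dirichlet laws on its faces. The constraint $\log\pi^k\le0$ selects one face.

*Step 1: occupation measures.* For small $\eta$, Proposition 3.3 shows that almost surely every weak limit point $\chi$ of $k^{-1}\sum_{t<k}\delta_{\pi^t}$ is supported on optimal policies. Write $p=\pi(\cdot|s)$, and let $p^+$ be its update. By telescoping, the strong law and $\log\pi^k\le0$, every such $\chi$ also satisfies

$$\int\mathbb E_{\nu_\pi}[F(p^+)-F(p)]\,d\chi=0,\qquad\int\mathbb E_{\nu_\pi}\log\frac{p_a^+}{p_a}\,d\chi\le0,\tag{6}$$

for all polynomials $F$ and all $a\in\mathcal A_s^*$. Here $p_a^+/p_a$ means the update factor, which is continuous even where $p_a=0$.

By compactness, it suffices to prove the following. If $\eta_n\to0$ and the measures $\chi_n$ on optimal policies satisfy (6) with step-size $\eta_n$, then every weak limit of their $p$-marginals is $\mathrm{Dir}(2\kappa p^\star)$. Let $\omega$ be such a limit. From now on, actions range over $\mathcal A_s^*$.

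*Step 2: the diffusion.* Put $h=c\eta$ and $Z_a=\widehat A(s,a)$. Under an optimal policy, $\mathbb EZ_a=0$ and

$$\beta_a(p):=\mathbb EZ_a^2=\sigma_a^2(1-2p_a)+\sum_b\sigma_b^2p_b^2.$$

Let $\bar\beta=\sum_ap_a\beta_a$. Since $\sum_ap_aZ_a=0$, a Taylor expansion gives, uniformly,

$$\frac{p_a^+}{p_a}=1+hZ_a+\frac{1+\kappa}2h^2\Big(Z_a^2-\sum_bp_bZ_b^2\Big)+o(h^2).$$

Divide (6) by $h^2$ and pass to the limit. We obtain

$$\int\mathcal LF\,d\omega=0,\qquad\int R_a\,d\omega\le0,\qquad\text{where }R_a=\tfrac12\big(\kappa\beta_a-(1+\kappa)\bar\beta\big).\tag{7}$$

Here $\mathcal L$ is the generator of

$$dp_a=p_a\Big[\tfrac{1+\kappa}2(\beta_a-\bar\beta)\,dt+\sigma_a\,dw_a-\sum_bp_b\sigma_b\,dw_b\Big],$$

and the $w_a$ are independent Brownian motions. This equation has unique solutions on the simplex and preserves each open face. The drift of $\log p_a$ is $R_a$.

We apply Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). On a compact metric space, it applies to an operator that satisfies the positive maximum principle and is defined on a dense algebra of continuous functions. It states that a probability measure annihilating the range of the operator is the law of a stationary solution of the martingale problem. Thus $\omega$ is invariant. So is its normalized restriction $\omega_I$ to any open face that it charges, where $I$ denotes the support of that face.

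*Step 3: the law on a face.* Put $\Phi(p)=\frac12\sum_a\sigma_a^2p_a(1-p_a)$. This function is strictly concave, and the first-order conditions show that $p^\star$ is its unique maximizer on the simplex. Moreover,

$$R_a-R_b=\kappa(\partial_a\Phi-\partial_b\Phi).\tag{8}$$

Define $p_a^I=1/2-\theta_I/\sigma_a^2$ for $a\in I$ and $p_a^I=0$ otherwise, with $\theta_I$ chosen so that the sum is one. On the face $I$, the logits $z_a=\log p_a$, taken modulo a common shift, satisfy

$$dz_a=\kappa\sigma_a^2(p_a^I-p_a)\,dt+\sigma_a\,dw_a=\tfrac12\sigma_a^2\,\partial_{z_a}\log\rho_I\,dt+\sigma_a\,dw_a,$$

where $\rho_I=\prod_{a\in I}p_a^{2\kappa p_a^I}$. This diffusion is reversible with respect to $\rho_I\,dz$.

A nondegenerate diffusion with constant covariance, smooth bounded drift and an invariant probability is recurrent, and its $\sigma$-finite invariant measure is unique up to scale (Khasminskii, 1960). Hence $\omega_I$ is proportional to $\rho_I\,dz$. Since $dz\propto dp/\prod_{a\in I}p_a$, it follows that $p_a^I>0$ for all $a\in I$ and

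$$\omega_I=\mathrm{Dir}(2\kappa p^I).$$

This is also true, trivially, when $|I|=1$.

*Step 4: selecting the face.* For $b\in I$, the function $\log p_b$ is integrable under $\omega_I$. Stationarity therefore gives $\int R_b\,d\omega_I=0$. The mean of $\omega_I$ is $p^I$, and $\nabla\Phi$ is affine. By (8), for every $a$,

$$\int R_a\,d\omega_I=\kappa\big(\partial_a\Phi(p^I)-\theta_I\big),\qquad\theta_I=\langle\nabla\Phi(p^I),p^I\rangle.$$

Concavity now gives

$$\sum_ap_a^\star\int R_a\,d\omega_I=\kappa\langle\nabla\Phi(p^I),p^\star-p^I\rangle\ge\kappa\big(\Phi(p^\star)-\Phi(p^I)\big).$$

The right side is positive unless $p^I=p^\star$, in which case it is zero. On the other hand, (7) gives $\sum_ap_a^\star\int R_a\,d\omega\le0$. So $\omega$ charges only the face with $p^I=p^\star$, and $\omega=\mathrm{Dir}(2\kappa p^\star)$. ∎
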